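# Optimal deterministic subgradient extragradient methods for systems of monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $N$ monotone, Lipschitz-type equilibrium problems in a Hilbert space that have a common solution within distance $R$ of the starting point. We give a deterministic sequential algorithm that reduces the root mean square of the $N$ residuals to $\varepsilon\le R$ in $O(R^2/\varepsilon^2+NR/\varepsilon)$ subgradient extragradient steps, each involving one problem. Under an error bound for this residual with a known constant $\kappa\ge1$, it halves the distance to the solution set in $O(\kappa^2+N\kappa)$ steps. For $N\ge2$, $\varepsilon\le R/22$ and $\kappa\ge11$, both bounds are optimal in infinite dimension, up to absolute constants, among deterministic methods that access variational inequalities through operator values and projections. In the same model, every method that treats all $N$ problems simultaneously needs $\Omega(NR^2/\varepsilon^2)$ and $\Omega(N\kappa^2)$ evaluations, respectively. The optimal algorithm spends $O(N)$ vector operations per step on choosing the order. A second algorithm uses a fixed periodic order and $O(\log N)$ vectors, and loses only a factor $O(\log^2N)$.

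**Mathematics Subject Classification** 65J15 · 47H05 · 47J25 · 68Q25

## 1 Introduction

Let $C_1,\dots,C_N$ be nonempty closed convex subsets of a real Hilbert space $H$, where $N\ge2$, and let $f_i:H\times H\to\mathbb R$. The problem of common solutions to equilibrium problems (CSEP) asks for a point $x^*\in\bigcap_iC_i$ with

$$f_i(x^*,y)\ge0,\qquad y\in C_i,\quad i=1,\dots,N.\tag{1}$$

Its solution set $F$ is assumed to be nonempty. The choices $f_i=0$, $f_i(x,y)=\langle x-T_ix,y-x\rangle$ and $f_i(x,y)=\langle A_ix,y-x\rangle$ give convex feasibility problems, common fixed point problems and systems of variational inequalities.

Combettes and Hirstoaga [7] solved (1) with resolvents. The extragradient method of Quoc, Muu and Hien [14] needs only two convex programs per step. Hieu [17], extending [5], moved the second program to a half-space $T\supset C_i$:

$$\begin{aligned}y&=\operatorname{argmin}\{\lambda f_i(x,v)+\tfrac12\|x-v\|^2:v\in C_i\},\\ z&=\operatorname{argmin}\{\lambda f_i(y,v)+\tfrac12\|x-v\|^2:v\in T\}.\end{aligned}\tag{2}$$

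We call (2) one *step* and write $S_i(x)=z$ and $r_i(x)=\|x-y\|$. Accuracy is measured by

$$\rho(x)=\Big(\frac1N\sum_{i=1}^Nr_i(x)^2\Big)^{1/2},$$

which vanishes exactly on $F$. For $f_i=0$, $\rho^2$ is the usual proximity function. Linear rates are obtained under the error bound

$$d(x,F)\le\kappa\,\rho(x).\tag{3}$$

The parallel methods of [6,18] treat all $N$ problems in every iteration. Hieu [17] proposed to treat them one at a time in cyclic order. He proved strong convergence and observed shorter running times in experiments. This raises a basic question: *can a deterministic sequential method be guaranteed to do less work than every parallel one, and by how much?*

The standard estimates follow from Lemma 2.2 below. Computing all $N$ steps and keeping the one with the largest residual reaches $\rho\le\varepsilon$ in $O(NR^2/\varepsilon^2)$ steps, where $R\ge d(x_0,F)$. Independent random indices need $O(R^2/\varepsilon^2)$ steps in expectation, by the argument used for the randomized Kaczmarz method [15]; see [10] for randomized hybrid methods.

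The known results on cyclic order are discouraging. Pang's estimate for a sweep of the cyclic Haugazeau method is $N$ times weaker than his estimate for an iteration of the parallel version [13, Theorem 4.8]. Sun and Ye [16] showed that cyclic coordinate descent can be $N^2$ times slower than the randomized method, and asked whether a deterministic variant can match the latter. Symmetrizing the sweep does not help [20].

This paper has three aims.

1. We construct a deterministic method for monotone problems that needs $O(R^2/\varepsilon^2+NR/\varepsilon)$ steps (Theorem 3.6). For $\varepsilon\le R/N$, this bound does not depend on the number of problems. Restarts give a linear rate under (3). A hybrid step gives strong convergence to $P_Fx_0$ without (3).
2. We obtain the same bounds, up to $O(\log^2N)$, with an explicit periodic order and $O(\log N)$ stored vectors (Theorem 3.10).
3. We prove matching lower bounds (Theorem 4.1). Under (3), the best sequential method needs fewer evaluations in the worst case than every deterministic parallel method, by a factor of order $\min\{N,\kappa\}$.

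The method rests on the following observation. By monotonicity, the steps made with problem $i$ carry information about its residual at the *mean* of the points where they were made. If these $N$ means almost coincide, the information applies to a single point. We therefore choose the order so as to balance the points among the problems.

To our knowledge, no deterministic bound better than $O(NR^2/\varepsilon^2)$ was known for (1), even for common fixed points of nonexpansive mappings. When all $f_i$ vanish, an accelerated gradient method for $\rho^2$ already needs only $O(NR/\varepsilon)$ projections. Theorem 4.1 shows that this acceleration does not extend to monotone problems. Results on zeros of a finite sum of operators [1,21] concern a different task. We assume monotonicity, whereas [17] allows pseudomonotonicity, but we do not need the weak continuity assumed there.

Several tools are borrowed. Averaging of iterates goes back to Mann [11] and Bruck [4], and anchoring at the average of the previous sweep is used in [1]. Our selection rule is an instance of the method of conditional expectations [2]. Orders that balance gradients, rather than evaluation points, were studied in [9]. The lower bounds use resisting oracles [12], and the second one adapts an argument of Woodworth and Srebro [19].

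Section 2 contains the one-step estimates. The algorithms are analyzed in Sect. 3, and Sect. 4 gives the worst-case examples.

## 2 Preliminaries

Each pair $(f,C)=(f_i,C_i)$ is assumed to satisfy the following conditions, with common constants $c_1,c_2>0$.

- (A1) $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for $x,y\in C$.
- (A2) $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ for $x,y,z\in H$.
- (A3) $f(x,\cdot)$ is convex and continuous on $H$ for each $x\in H$.
- (A4) $f(\cdot,y)$ is upper semicontinuous on line segments in $C$ for each $y\in C$.

We fix $\lambda>0$ with $\lambda\max\{c_1,c_2\}\le1/4$. If $A:H\to H$ is monotone and $L$-Lipschitz, then $f(x,y)=\langle Ax,y-x\rangle$ satisfies these conditions with $c_1=c_2=L/2$.

Let $\varphi$ be convex and continuous, and let $y$ minimize $\lambda\varphi+\frac12\|x-\cdot\|^2$ over a closed convex set $D$. Then $x-\lambda w-y$ lies in the normal cone $N_D(y)$ for some $w\in\partial\varphi(y)$. In particular,

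$$\lambda(\varphi(v)-\varphi(y))\ge\langle x-y,v-y\rangle,\qquad v\in D.\tag{4}$$

In (2) we take such a subgradient $w$ for the first program and put

$$T=\{v:\langle x-\lambda w-y,v-y\rangle\le0\}.$$

This choice of $w$ ensures that $C_i\subset T$.

**Lemma 2.1** [7, Lemma 2.12] *For each $q\in H$ there is a unique $u=J_iq\in C_i$ such that*

$$\lambda f_i(u,v)\ge\langle q-u,v-u\rangle,\qquad v\in C_i.\tag{5}$$

*The mapping $J_i$ is firmly nonexpansive. Its fixed point set is the solution set of the $i$th problem, which is closed and convex.*

The resolvents $J_i$ appear only in the proofs. The next lemma is the estimate of [17, Lemma 3.3], with an arbitrary comparison point.

**Lemma 2.2** *For a step (2), put $E=\|x-y\|^2+\|y-z\|^2$ and $\Delta(v)=\|x-v\|^2-\|z-v\|^2$. Then*

$$\tfrac12E-2\lambda f_i(y,v)\le\Delta(v),\qquad v\in C_i.\tag{6}$$

*In particular, $\Delta(p)\ge E/2$ for every $p\in F$.*

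*Proof* By (4) and $C_i\subset T$,
$$\lambda(f_i(y,v)-f_i(y,z))\ge\langle x-z,v-z\rangle.$$
Since $z\in T$,
$$\lambda(f_i(x,z)-f_i(x,y))\ge\lambda\langle w,z-y\rangle\ge\langle x-y,z-y\rangle.$$
Together with (A2), these inequalities give
$$2\lambda f_i(y,v)\ge2\langle x-z,v-z\rangle+2\langle x-y,z-y\rangle-\tfrac12E=-\Delta(v)+\tfrac12E.$$
For $p\in F$ we have $f_i(y,p)\le-f_i(p,y)\le0$. □

**Lemma 2.3** *Let $q\in H$ and $g=q-J_iq$.*

(i) *We have $r_i(q)^2\le6\|g\|^2$ and $\|g\|\le2r_i(q)$.*

(ii) *For a step (2) with index $i$ at any $x\in H$, and for every $p\in F$,*
$$\|g\|^2+2\langle g,x-q\rangle\le\Delta(q)+9\Delta(p).$$

*Proof* Put $u=J_iq$.

(i) Let $y'$ solve the first program of (2) at $q$, so that $r_i(q)=\|q-y'\|$. By (A2) and (4),
$$\lambda f_i(y',u)\ge\langle q-y',u-y'\rangle-\tfrac14r_i(q)^2-\tfrac14\|u-y'\|^2.$$
Add (5) with $v=y'$ and use monotonicity. The result is $0\ge\frac34\|u-y'\|^2-\frac14r_i(q)^2$. Hence $\big|\,\|g\|-r_i(q)\big|\le r_i(q)/\sqrt3$, which implies both claims.

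(ii) Monotonicity and (5) give
$$-\lambda f_i(y,u)\ge\langle g,y-u\rangle=\|g\|^2+\langle g,y-q\rangle.$$
Also $\Delta(u)=\Delta(q)+2\langle g,x-z\rangle$. Thus (6) with $v=u$ yields
$$2\|g\|^2+2\langle g,x-q\rangle+2\langle g,y+z-2x\rangle\le\Delta(q)-\tfrac12E.$$
The vector $y+z-2x=2(y-x)+(z-y)$ has squared norm at most $5E$. The last term on the left is therefore at least $-\|g\|^2-5E$. Finally, $\frac92E\le9\Delta(p)$ by Lemma 2.2. □

## 3 Main results

Throughout this section, $p^\dagger=P_Fx_0$ and $R\ge\|x_0-p^\dagger\|$. The times $t=kN,\dots,kN+N-1$ form *sweep $k$*. Each index is used once in each sweep.

Put
$$\theta_m=\frac1{2\sqrt{Nm}}\quad(1\le m\le N),\qquad\sigma=\sum_{m=1}^N\theta_m.$$
Then $\frac1{2N}\le\theta_m\le\frac12$ and $\sigma\le1$. Given vectors $b_1^k,\dots,b_N^k$, let $\mu_k(V)$ denote their mean over a nonempty index set $V$. For $|U|=m$, define
$$\Phi_k(U)=\sum_{l=1}^m\frac1{\theta_l}\binom ml^{-1}\sum_{V\subset U,\ |V|=l}\|\mu_k(V)\|^2,\qquad\Phi_k(\emptyset)=0.$$

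**Algorithm 3.1** (Balanced Subgradient Extragradient Method)

**Initialization.** Choose $x_0\in H$ and an integer $K\ge1$. Set $a_0=x_0$ and $b_i^0=0$ for all $i$. Perform Steps 1 and 2 for $k=0,\dots,K-1$.

**Step 1** Set $U=\{1,\dots,N\}$. For each $t$ in sweep $k$, put $m_t=|U|$ and compute
$$\begin{aligned}u_t&=(1-\theta_{m_t})x_t+\theta_{m_t}a_k,\\ i_t&\in\operatorname*{argmin}_{i\in U}\Big\{2\langle b_i^k,u_t-a_k\rangle+\frac1{4K}\Phi_k(U\setminus\{i\})\Big\},\\ x_{t+1}&=z_t=S_{i_t}(u_t).\end{aligned}$$
Break ties by taking the smallest index, and remove $i_t$ from $U$.

**Step 2** Let $\bar u_k$ be the mean of the points $u_t$ in sweep $k$. With $t$ ranging over this sweep, set
$$a_{k+1}=\frac1\sigma\sum_t\theta_{m_t}x_t,\qquad b_{i_t}^{k+1}=b_{i_t}^k+u_t-\bar u_k.$$

**Output** the point $q=\frac1n\sum_{t<n}u_t$, where $n=KN$ is the number of steps.

**Remark 3.2** Choosing $i_t$ requires no evaluation of any $f_i$ and no access to any $C_i$. For $m\ge2$, the variance formula for sampling without replacement gives

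$$\binom ml^{-1}\sum_{V\subset U,\,|V|=l}\|\mu_k(V)\|^2=\|\mu_k(U)\|^2+\frac{m-l}{l(m-1)}\cdot\frac1m\sum_{i\in U}\|b_i^k-\mu_k(U)\|^2.\tag{7}$$

Hence $\Phi_k(U)$ is a linear combination of $\|\sum_Ub_i^k\|^2$ and $\sum_U\|b_i^k\|^2$, with coefficients depending only on $m$ and $N$. The choice of $i_t$ thus costs $O(N)$ vector operations.

We first prove an estimate that applies to both algorithms of this section.

**Lemma 3.3** *Consider steps $z_t=S_{i_t}(u_t)$, $0\le t<n=KN$, in which each index is used $K$ times. Put*
$$\Delta_t(v)=\|u_t-v\|^2-\|z_t-v\|^2,\qquad q=\frac1n\sum_tu_t,\qquad b_i=\sum_{t:\,i_t=i}(u_t-q).$$
*Suppose that $\|q-p^\dagger\|\le R$ and that, for some $M>0$,*
$$\sum_t\Delta_t(v)\le M\|x_0-v\|^2\quad\text{for all }v\in H.\tag{8}$$
*Then*
$$\rho(q)^2\le\frac{156MR^2}{KN}+\frac{24}{NK^2}\sum_i\|b_i\|^2.$$

*Proof* Let $g_i=q-J_iq$. Sum Lemma 2.3(ii) over all steps, with $p=p^\dagger$. Since $\|x_0-q\|\le2R$, (8) gives
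$$K\sum_i\|g_i\|^2+2\sum_i\langle g_i,b_i\rangle\le13MR^2.$$
Using $2\langle g_i,b_i\rangle\ge-\frac K2\|g_i\|^2-\frac2K\|b_i\|^2$, we obtain
$$\sum_i\|g_i\|^2\le\frac{26MR^2}K+\frac4{K^2}\sum_i\|b_i\|^2.$$
Now apply Lemma 2.3(i). □

**Lemma 3.4** *In Algorithm 3.1, let $G_k=\sum_t\theta_{m_t}\|u_t-a_k\|^2$, where the sum is over sweep $k$. Then (8) holds with $M=2$, and $\sum_kG_k\le2R^2$. Moreover, $\|q-p\|\le\|x_0-p\|$ for every $p\in F$.*

*Proof* Fix $v\in H$. For $t$ in sweep $k$ and $\theta=\theta_{m_t}$,
$$\|u_t-v\|^2=(1-\theta)\|x_t-v\|^2+\theta\|a_k-v\|^2-\theta(1-\theta)\|x_t-a_k\|^2.$$
We have $(1-\theta)\|x_t-a_k\|^2\ge\|u_t-a_k\|^2$. By convexity, we also have $\sum_t\theta_{m_t}\|x_t-v\|^2\ge\sigma\|a_{k+1}-v\|^2$. Summing over the sweep gives
$$\sum_t\Delta_t(v)+G_k\le V_k-V_{k+1},\qquad V_k=\|x_{kN}-v\|^2+\sigma\|a_k-v\|^2.$$
Since $V_0\le2\|x_0-v\|^2$, summation over $k$ proves (8). For $v=p^\dagger$ all $\Delta_t(v)$ are nonnegative, so $\sum_kG_k\le2R^2$.

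Finally, let $p\in F$. The closed ball with center $p$ and radius $\|x_0-p\|$ is convex, and it is invariant under every $S_i$ by Lemma 2.2. It therefore contains all $x_t$, $a_k$ and $u_t$, and hence $q$. □

**Lemma 3.5** *In Algorithm 3.1, $\sum_i\|b_i^K\|^2\le(22K+11N)R^2$.*

*Proof* Put $B_k=\sum_i\|b_i^k\|^2$. By induction, $\sum_ib_i^k=0$. Hence, with sums over sweep $k$,

$$B_{k+1}=B_k+2\sum_t\langle b_{i_t}^k,u_t-a_k\rangle+\sum_t\|u_t-\bar u_k\|^2.\tag{9}$$

The last sum is at most $\sum_t\|u_t-a_k\|^2\le2NG_k$.

Consider the choice of $i_t$ from $U$, and write $m=|U|$ and $\mu=\mu_k(U)$. For $l<m$, deleting a uniformly chosen element of $U$ and then choosing a uniform $l$-subset produces a uniform $l$-subset of $U$. Therefore
$$\frac1m\sum_{i\in U}\Phi_k(U\setminus\{i\})=\Phi_k(U)-\frac{\|\mu\|^2}{\theta_m}.$$
The minimum in Step 1 does not exceed the mean over $i\in U$. It follows that
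$$\begin{aligned}2\langle b_{i_t}^k,u_t-a_k\rangle+\frac{\Phi_k(U\setminus\{i_t\})-\Phi_k(U)}{4K}&\le2\langle\mu,u_t-a_k\rangle-\frac{\|\mu\|^2}{4K\theta_m}\\&\le4K\theta_m\|u_t-a_k\|^2.\end{aligned}\tag{10}$$
For the full index set the mean $\mu$ is zero, so (7) gives
$$\Phi_k(\{1,\dots,N\})\le\sum_{l=1}^N2\sqrt{Nl}\,\frac{B_k}{lN}\le4B_k.$$
Sum (10) over the sweep and substitute in (9):
$$B_{k+1}\le(1+1/K)B_k+(4K+2N)G_k.$$
The claim follows from $B_0=0$, $(1+1/K)^K<11/4$ and Lemma 3.4. □

**Theorem 3.6** *Assume (A1)–(A4), $F\ne\emptyset$ and $d(x_0,F)\le R$. After $n=KN$ steps, the output of Algorithm 3.1 satisfies*

$$\rho(q)^2\le840R^2\Big(\frac1n+\frac{N^2}{n^2}\Big).\tag{11}$$

*In particular, for $0<\varepsilon\le R$, the choice $K=\lceil1680R^2/(N\varepsilon^2)+41R/\varepsilon\rceil$ gives $\rho(q)\le\varepsilon$ in at most*
$$1680\,R^2/\varepsilon^2+42\,NR/\varepsilon$$
*steps.*

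*Proof* Since $\sum_k\bar u_k=Kq$, the vectors $b_i^K$ are the vectors $b_i$ of Lemma 3.3. Lemmas 3.3–3.5 give
$$\rho(q)^2\le\frac{312R^2}{KN}+\frac{24(22K+11N)R^2}{NK^2}=\frac{840R^2}{KN}+\frac{264R^2}{K^2}.$$
For the stated $K$, each of the last two terms is at most $\varepsilon^2/2$. □

Write $Q_K(x)$ for the output of Algorithm 3.1 started at $x$. In the next two corollaries, the assumptions of Theorem 3.6 hold, $R=d(x_0,F)$ and $x^0=x_0$.

**Corollary 3.7** *Suppose that (3) holds, with $\kappa\ge1$, on the closed ball with center $p^\dagger$ and radius $R$. Let $K=\lceil6720\kappa^2/N+82\kappa\rceil$ and $x^{j+1}=Q_K(x^j)$. Each restart uses at most $6720\kappa^2+83N\kappa$ steps, and there is $x^*\in F$ such that*
$$d(x^j,F)\le2^{-j}R,\qquad\|x^j-x^*\|\le2^{1-j}R.$$

*Proof* By Lemma 3.4, $\|x^j-p\|$ is nonincreasing for each $p\in F$, so (3) applies at every $x^j$. By (11), $\rho(x^{j+1})\le d(x^j,F)/(2\kappa)$, which proves the first estimate. For $l\ge j$, both $x^l$ and $x^j$ lie within $d(x^j,F)$ of $P_Fx^j$. The sequence is therefore Cauchy, its limit lies in $F$, and the second estimate holds. □

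Without an error bound, the hybrid step with two half-spaces [3,17] adds strong convergence and preserves the order of (11).

**Corollary 3.8** *Define $q^j=Q_{2^j}(x^j)$ and $x^{j+1}=P_{H_j\cap W_j}x_0$, where*
$$H_j=\{v:\|q^j-v\|\le\|x^j-v\|\},\qquad W_j=\{v:\langle x_0-x^j,v-x^j\rangle\le0\}.$$
*Then $q^j\to P_Fx_0$ strongly. Moreover, $\rho(q^j)^2\le3360R^2(1/n+N^2/n^2)$, where $n$ counts all steps used to compute $q^0,\dots,q^j$.*

*Proof* Lemma 3.4 gives $F\subset H_j$. We have $W_0=H$. If $F\subset W_j$, then $x^{j+1}$ is defined, and the characterization of the projection gives $F\subset W_{j+1}$. For $v\in W_j$,
$$\|v-x^j\|^2+\|x^j-x_0\|^2\le\|v-x_0\|^2.\tag{12}$$
Taking $v=p^\dagger$ shows that $d(x^j,F)\le R$ and $\|x^j-x_0\|\le R$. Since $n<2^{j+1}N$, the residual bound follows from (11).

Taking $v=x^{j+1}$ in (12) gives $\sum_j\|x^{j+1}-x^j\|^2\le R^2$. As $x^{j+1}\in H_j$, we get $\|q^j-x^j\|\le2\|x^{j+1}-x^j\|\to0$. By Lemma 2.3(i), $q^j-J_iq^j\to0$ for each $i$. The demiclosedness principle [8] now places every weak cluster point of $(x^j)$ in $F$. Such a point is within $R$ of $x_0$, so it equals $p^\dagger$. Thus $x^j\rightharpoonup p^\dagger$ and $\|x^j-x_0\|\to R$. By (12), $x^j\to p^\dagger$, and hence $q^j\to p^\dagger$. □

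We next modify the method so that the order is fixed in advance and the memory is logarithmic in $N$. Let $N$ be an odd prime. This can be arranged by adding at most $N$ trivial problems ($f_i=0$, $C_i=H$), which changes $\rho^2$ by a factor of at most two. Identify the indices with $\mathbb Z_N$, and put
$$(\zeta_0,\dots,\zeta_{N-1})=\Big(0,1,-1,2,-2,\dots,\frac{N-1}2,-\frac{N-1}2\Big).$$
Sweep $k$ uses the stride $s_k=1+(k\bmod(N-1))$ and the order

$$i_{kN+j}=s_k\zeta_j\pmod N,\qquad0\le j<N.\tag{13}$$

Let $L=\lfloor\log_2N\rfloor$, $\alpha_l=2^{-l}$ and $\alpha=\sum_{l=1}^L\alpha_l\ge1/2$.

**Algorithm 3.9** (Fixed-Order Subgradient Extragradient Method)

**Initialization.** Choose $x_0\in H$ and set $a_0^1=\dots=a_0^L=x_0$. Perform Steps 1 and 2 for $t=0,1,\dots$.

**Step 1** With $i_t$ given by (13), compute
$$u_t=\frac1\alpha\sum_{l=1}^L\alpha_la_t^l,\qquad z_t=S_{i_t}(u_t).$$

**Step 2** Set $a_{t+1}^l=(1-\alpha_l)a_t^l+\alpha_lz_t$ for $l=1,\dots,L$.

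This algorithm stores $O(\log N)$ vectors and uses $O(\log N)$ vector operations per step, apart from (2).

**Theorem 3.10** *Assume (A1)–(A4), $F\ne\emptyset$ and $d(x_0,F)\le R$, and let $N$ be an odd prime. For every $n=KN$, the mean $q=\frac1n\sum_{t<n}u_t$ in Algorithm 3.9 satisfies*
$$\rho(q)^2\le600L^2R^2\Big(\frac1n+\frac{N^2}{n^2}\Big),$$
*and $\|q-p\|\le\|x_0-p\|$ for all $p\in F$.*

*Proof* The last assertion follows from the invariance of balls, as in Lemma 3.4.

Fix $v\in H$ and put $V_t=\sum_l\|a_t^l-v\|^2$. Expanding the squared norms of the convex combinations in Steps 1 and 2 gives
$$V_t-V_{t+1}=\alpha\Delta_t(v)+\sum_l\alpha_l\|u_t-a_t^l\|^2+\sum_l\alpha_l(1-\alpha_l)\|z_t-a_t^l\|^2.$$
Hence (8) holds with $M=2L$. Taking $v=p^\dagger$ and using $\alpha_l\le1/2$, we also obtain

$$\sum_{t<n}\sum_l\alpha_l\big(\|u_t-a_t^l\|^2+\|z_t-a_t^l\|^2\big)\le2LR^2.\tag{14}$$

It remains to estimate the vectors $b_i$ of Lemma 3.3. We use the unitary Fourier transform on $\mathbb Z_N$, with values in the complexification of $H$:
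$$\widehat h(\eta)=N^{-1/2}\sum_{\zeta\in\mathbb Z_N}h(\zeta)\,\omega^{-\zeta\eta},\qquad\omega=\exp(2\pi\sqrt{-1}/N).$$
Let $|\eta|$ be the distance from $\eta$ to $N\mathbb Z$. The sets
$$\Gamma_l=\{\eta:\alpha_l/2\le|\eta|/N<\alpha_l\},\qquad1\le l\le L,$$
partition the nonzero residues. Put $w(\eta)=\alpha_l$ for $\eta\in\Gamma_l$. Since $|\Gamma_l|\le2N\alpha_l$,

$$\sum_{\eta\ne0}\frac1{w(\eta)}\le2NL.\tag{15}$$

For $\eta\in\Gamma_l$ we also have $|1-\omega^\eta|=2\sin(\pi|\eta|/N)\ge4|\eta|/N\ge2\alpha_l$.

Define functions on $\mathbb Z_N$ by $h_k(\zeta_j)=u_{kN+j}$ and $h_{k,l}(\zeta_j)=a^l_{kN+j}$. As $\zeta$ goes once around $\mathbb Z_N$, its position $j$ rises from $0$ to $N-1$ and returns to $0$, in jumps of size at most two. So each increment $a_{t+1}^l-a_t^l$ within the sweep is crossed twice. With $t$ ranging over sweep $k$, this gives
$$\sum_\zeta\|h_{k,l}(\zeta+1)-h_{k,l}(\zeta)\|^2\le4\sum_t\|a^l_{t+1}-a^l_t\|^2=4\alpha_l^2\sum_t\|z_t-a_t^l\|^2.$$
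By Parseval's identity, the left side equals $\sum_\eta|1-\omega^\eta|^2\|\widehat h_{k,l}(\eta)\|^2$. Therefore
$$\sum_{\eta\in\Gamma_l}\|\widehat h_{k,l}(\eta)\|^2\le\sum_t\|z_t-a_t^l\|^2.$$
Writing $h_k=(h_k-h_{k,l})+h_{k,l}$ and using Parseval's identity again, we get
$$\sum_{\eta\in\Gamma_l}\|\widehat h_k(\eta)\|^2\le2\sum_t\big(\|u_t-a_t^l\|^2+\|z_t-a_t^l\|^2\big).$$
Together with (14), this yields

$$\sum_{k<K}\sum_{\eta\ne0}w(\eta)\|\widehat h_k(\eta)\|^2\le4LR^2.\tag{16}$$

By (13), $b_i=\sum_kh_k(s_k^{-1}i)-Kq$. Thus $\widehat b(0)=0$, and $\widehat b(\xi)=\sum_k\widehat h_k(s_k\xi)$ for $\xi\ne0$. Fix $\xi\ne0$. Because $N$ is prime, the residues $s_k\xi$, $k<K$, are nonzero, and each value occurs at most $\lceil K/(N-1)\rceil$ times. The Cauchy–Schwarz inequality and (15) give
$$\|\widehat b(\xi)\|^2\le2NL\Big\lceil\frac K{N-1}\Big\rceil\sum_kw(s_k\xi)\|\widehat h_k(s_k\xi)\|^2.$$
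Summing over $\xi\ne0$ and applying (16), we obtain
$$\sum_i\|b_i\|^2\le8NL^2R^2\Big\lceil\frac K{N-1}\Big\rceil\le L^2R^2(8N+12K).$$
Lemma 3.3 now gives
$$\rho(q)^2\le\frac{(312L+288L^2)R^2}{KN}+\frac{192L^2R^2}{K^2},$$
which proves the theorem. □

The proofs of Corollaries 3.7 and 3.8 use only the residual bound and the inequality $\|q-p\|\le\|x_0-p\|$. They therefore carry over to Algorithm 3.9. Under (3), each halving of the distance then takes $O(\kappa^2\log^2N+N\kappa\log N)$ steps.

**Corollary 3.11** *Let $T_1,\dots,T_N:H\to H$ be nonexpansive mappings with a common fixed point within distance $R$ of $x_0$, and let $0<\varepsilon\le R$. A point $q$ with $\frac1N\sum_i\|q-T_iq\|^2\le\varepsilon^2$ can be computed deterministically with $O(R^2/\varepsilon^2+NR/\varepsilon)$ evaluations of individual mappings.*

*Proof* Apply Theorem 3.6 with $C_i=H$, $f_i(x,y)=\langle x-T_ix,y-x\rangle$ and $\lambda=1/4$. Then $r_i(x)=\|x-T_ix\|/4$, and one step uses two evaluations. □

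## 4 Worst-case examples

In this section $H=\ell^2$, $x_0=0$, $\lambda=1/2$ and $f_i(x,y)=\langle A_ix,y-x\rangle$, where each $A_i$ is monotone and $1$-Lipschitz. A *query* $(i,x)$ returns $A_ix$ and $P_{C_i}x$. One step (2) takes three queries.

A deterministic method may choose its queries and its output $\hat x$ as arbitrary functions of earlier answers. It knows the parameters $N,\kappa,\delta$ (or $N,R,\varepsilon$). A *round* is a finite batch of queries that are chosen before any of them is answered.

**Theorem 4.1** *Let $N\ge2$, $\kappa\ge11$ and $0<\delta\le1/2$. Suppose that a deterministic method achieves $d(\hat x,F)\le\delta\,d(0,F)$ on every such system with $F\ne\emptyset$ that satisfies (3) on $H$. Then, in the worst case, it needs*

(i) *more than $\frac1{315}\kappa^2\log_2(1/\delta)$ rounds;*

(ii) *more than $\frac1{630}(\kappa^2+N\kappa)\log_2(1/\delta)$ queries.*

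*Likewise, let $0<\varepsilon\le R/22$. A deterministic method that achieves $\rho(\hat x)\le\varepsilon$ whenever $d(0,F)\le R$ needs, in the worst case, more than $R^2/(1260\varepsilon^2)$ rounds and more than $(R^2/\varepsilon^2+NR/\varepsilon)/2520$ queries.*

The proof uses two examples. In both, a method that stops early is given dummy queries.

**Example 1** Put $m=\lfloor\kappa^2/105\rfloor\ge1$ and $h=\lfloor2\log_2(1/\delta)\rfloor\ge2$. Take orthonormal vectors $d_1,\dots,d_h,e_1,\dots,e_{mh}$, and let $D$ be the orthogonal projection onto the span of the $d_k$. Divide $\{1,\dots,mh\}$ into $h$ consecutive blocks of size $m$. Set $\gamma_j=2^{-k/2}$ for $j$ in block $k$.

For $x\in H$, put $\xi_j=\langle x,e_j\rangle+\gamma_j$. Starting from $s=0$, perform the following operations for $j=1,\dots,mh$:

- set $\xi_j'=\min\{\xi_j,s\}$, and then replace $s$ by $\max\{\xi_j,s\}$;
- if $j$ ends block $k$, set $\tau_k=s/\sqrt2$ and replace $s$ by $s/\sqrt2$.

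Define
$$Tx=x-Dx+\sum_j(\xi_j'-\xi_j)e_j+\sum_k\tau_kd_k.$$
Sorting two numbers is nonexpansive on $\mathbb R^2$, the map $s\mapsto(s/\sqrt2,s/\sqrt2)$ is an isometry, and discarding coordinates is nonexpansive. Hence $T$ is nonexpansive.

For $\lceil N/2\rceil$ indices take $A_i=(I-T)/2$ and $C_i=H$. For the others take $A_i=0$ and $C_i=\ker D$. The corresponding residuals are $r'=\|x-Tx\|/4$ and $r''=\|Dx\|$. Each occurs for at least $N/3$ indices.

For $j$ in block $k$ we have $\max\{\xi_j,0\}\le\sqrt2\,\tau_k$. If all $\xi_j\le0$, then $s$ stays zero and $\xi'=\xi$. Consequently,
$$F=\{x:Dx=0,\ \xi_j\le0\text{ for all }j\}.$$
Since $\|\tau\|=\|DTx\|\le r''+4r'$,
$$d(x,F)^2\le r''^2+2m\|\tau\|^2\le35m(r'^2+r''^2)\le105m\,\rho(x)^2.$$
Thus (3) holds on $H$.

Suppose that $\langle x,e_j\rangle=0$ for all $j\ge t$. After the sorting operation with index $t$, we have $s\ge\gamma_t$. Both $s$ and the thresholds $\gamma_j$ are divided by $\sqrt2$ between blocks, so no later sorting operation changes anything. Hence $Tx$ can be computed without knowing $e_{t+1},e_{t+2},\dots$.

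Now run a method for $m(h-1)$ rounds, with the $d_k$ fixed in advance. When round $t$ is submitted, choose a unit vector $e_t$ orthogonal to the $d_k$, the earlier $e_j$ and all points queried so far. Answer as described in the preceding paragraph. At the end, choose the last $m$ vectors $e_j$ in the same way, and also orthogonal to $\hat x$. All answers agree with the resulting system, and
$$d(\hat x,F)^2\ge m2^{-h}\ge m\delta^2>\delta^2d(0,F)^2.$$

**Example 2** Let $N\ge3$, $\nu=\lfloor N/3\rfloor\ge N/5$ and $\beta=1-4/\kappa$. For an orthonormal sequence $(e_j)_{j\ge1}$, define hyperplanes
$$\Pi_1=\{x:\langle x,e_1\rangle=1\},\qquad\Pi_j=\{x:\langle x,e_j\rangle=\beta\langle x,e_{j-1}\rangle\}\quad(j\ge2).$$
Let $I_1,I_2,\dots$ be $\nu$-element sets of indices with $I_j\cap I_{j+1}=\emptyset$. Take $A_i=0$ and $C_i=\bigcap_{j:\,i\in I_j}\Pi_j$, where an empty intersection is $H$. Then
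$$F=\{x:\langle x,e_j\rangle=\beta^{j-1}\text{ for all }j\}.$$

Put $\eta_0=0$ and $\eta_j=\langle x,e_j\rangle-\beta^{j-1}$. The hyperplanes that define a given $C_i$ have orthogonal normals. Therefore
$$\rho(x)^2\ge\frac\nu{2N}\sum_j(\eta_j-\beta\eta_{j-1})^2\ge\frac{(1-\beta)^2}{10}\sum_j\eta_j^2\ge\frac{d(x,F)^2}{\kappa^2}.$$

Run a method for $W=\lfloor\kappa\log_2(1/\delta)/9\rfloor\ge1$ phases of $\nu$ queries each. In phase $t$, answer $(i,x)$ with the projection of $x$ onto $\bigcap_{j<t,\ i\in I_j}\Pi_j$. At the end of the phase, make two choices:

- choose $I_t$ disjoint from $I_{t-1}$ (with $I_0=\emptyset$) and from the indices queried in this phase, which is possible because $3\nu\le N$;
- choose a unit vector $e_t$ orthogonal to the earlier $e_j$ and to all points queried so far.

After phase $W$, complete the two sequences, taking the remaining $e_j$ orthogonal to all queried points and to $\hat x$.

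An answer to $(i,x)$ in phase $t$ is orthogonal to $e_j$ for $j\ge t$, so it belongs to $\Pi_j$ for $j>t$. Also $i\notin I_t$. The answer thus lies in $C_i$ and is the projection of $x$ onto a superset of $C_i$. Hence it equals $P_{C_i}x$. Since $1-s\ge4^{-s}$ on $[0,1/2]$,
$$\frac{d(\hat x,F)}{d(0,F)}\ge\beta^W\ge2^{-8W/\kappa}\ge\delta^{8/9}>\delta.$$

*Proof of Theorem 4.1* In Example 1, $m\ge\kappa^2/210$ and $h-1\ge\frac23\log_2(1/\delta)$. This proves (i), and also (ii) when $N\le\kappa$. If $N>\kappa$, then (ii) follows from Example 2, because $\nu W\ge N\kappa\log_2(1/\delta)/90$.

For the last assertion, take $\delta=1/2$ and $\kappa=R/(2\varepsilon)$. In both examples $d(0,F)$ does not depend on the method, so the construction can be dilated in advance to make $d(0,F)=R$. Dilation preserves (3), monotonicity and the Lipschitz constants. Then $\rho(\hat x)\ge d(\hat x,F)/\kappa>\varepsilon$. □

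**Remark 4.2** By (ii) and the last assertion of Theorem 4.1, Theorem 3.6 and Corollary 3.7 are optimal up to absolute constants in the stated ranges. By (i), a method that queries all $N$ problems in each round, such as the parallel method of [6], needs $\Omega(N\kappa^2\log(1/\delta))$ queries, however it combines the answers. This comparison concerns the total number of evaluations, not the elapsed time on $N$ processors.

**Example 3** The plain cyclic iteration can be much slower than either kind of method. Let $N\ge3$, $\kappa\ge2$ and $f_i=0$, and let $C_i\subset\mathbb R^3$ be the line spanned by
$$\Big(\sqrt{1-\kappa^{-2}},\ \kappa^{-1}\cos\frac{2\pi i}N,\ \kappa^{-1}\sin\frac{2\pi i}N\Big).$$
The mean of the $N$ projections is $\operatorname{diag}(1-\kappa^{-2},\kappa^{-2}/2,\kappa^{-2}/2)$. Hence $F=\{0\}$ and (3) holds. Here $S_i=P_{C_i}$. Starting from a nonzero point of $C_N$, each cyclic step multiplies the norm by
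$$1-\kappa^{-2}\big(1-\cos(2\pi/N)\big)\ge1-\frac{2\pi^2}{N^2\kappa^2}.$$
Halving the distance to $F$ therefore takes at least $N^2\kappa^2/(4\pi^2)$ steps, compared with $O(\kappa^2+N\kappa)$ in Corollary 3.7.

## 5 Conclusions

For consistent systems of monotone, Lipschitz-type equilibrium problems, a root mean square residual $\varepsilon$ can be reached deterministically in $O(R^2/\varepsilon^2+NR/\varepsilon)$ steps. Under the error bound (3), the distance to the solution set can be reduced by a factor $\delta\le1/2$ in $O((\kappa^2+N\kappa)\log(1/\delta))$ steps. Both bounds are optimal in the model and parameter ranges of Theorem 4.1. For $\kappa\ge N$, a deterministic order matches the guarantee of random order and saves a factor of order $N$ over every deterministic parallel method. A fixed periodic order achieves this up to $O(\log^2N)$.

The results are worst-case estimates, and the constants have not been optimized. We have not determined whether the logarithms are necessary for fixed orders, or whether the same bounds hold for the largest of the $N$ residuals.
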